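# Federated Learning from Gradient Means, Variances, and Signs: Optimal Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scalable Bayesian federated learning (SBFL) algorithm of Lee, Park, Hong, Eldar, and Lee, each device sends the mean and standard deviation of its gradient entries and the signs of its centered gradient. This paper keeps that uplink fixed, drops the prior on the gradients, and asks how fast the best server can learn. For smooth and strongly convex local losses with arbitrary heterogeneity, the optimal excess loss after $T$ rounds is of order $T^{-3/2}$, up to logarithmic factors. The server attaining this rate ignores the sign bits. It reconstructs each local gradient from the two scalars, in a number of rounds polynomial in the model size and the condition number. This gives an efficient algorithm, with the optimal accuracy exponent, for the strongly convex case of the theorem that a convex function is determined by its gradient norm. The matching converse holds even for noiseless signs. For non-convex local losses, no server can guarantee a squared gradient norm of smaller order than $1/\ln T$, even when the global loss is strongly convex.

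## I. Introduction

Federated learning trains a shared model on data that remain at the devices, and its cost is often dominated by the uplink. Sending only gradient signs [2] reduces this cost to one bit per entry. In SBFL, Lee et al. [1] append two scalars to the signs: the empirical mean and standard deviation of the gradient entries. Their server uses these as the parameters of a Gaussian prior and estimates the current gradient under the mean-squared error criterion.

For fixed loss functions this compressor is biased, and gradient descent with biased compression can fail to converge [3], [4]. The established remedies change what the devices send. They add an error memory [3], [4], or they use randomized signs or unbiased compressors [5], [6]. They leave open whether the failure is caused by the message or by the way the server uses it.

We therefore ask: *what can an arbitrary server learn from unmodified SBFL devices, and at what rate?* One message leaves the gradient undetermined within an $(M-2)$-dimensional set, where $M$ is the model size. However, all messages from a device come from the same loss function, and the two scalars reveal the norm of its gradient.

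This connects SBFL to variational analysis. Boulmezaoud, Cieutat, and Daniilidis [7] proved that a $C^2$ convex function that is bounded below is determined, up to a constant, by its gradient norm. Later work treated nonsmooth functions [8], metric spaces [9], and convexity criteria [10]. The closest quantitative result, by Daniilidis and Drusvyatskiy [11], proves stability when the gradient norm is known uniformly on a region. These results do not bound the number of evaluations needed for reconstruction.

Reconstruction amounts to solving an eikonal equation. Grid methods [12] have cost exponential in $M$. Methods that optimize over paths [13], [14] avoid grids, but generally face a non-convex problem. To our knowledge, neither a polynomial evaluation bound nor the optimal dependence on the accuracy was known. Our contributions are as follows.

- We recover the gradient of a smooth, strongly convex function to relative error $\varepsilon$ from $\tilde O(\mathrm{poly}(M,\kappa)\,\varepsilon^{-4/3})$ values of its gradient norm, where $\kappa$ is the condition number. The key step is a gradient-domination inequality for a non-convex functional on paths.
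- We obtain a server that reaches excess loss $\varepsilon$ in $\tilde O(K\,\mathrm{poly}(M,\kappa)\,\varepsilon^{-2/3})$ rounds with $K$ devices. It needs logarithmically many bits per scalar and no similarity between the data sets.
- We prove that the exponents $4/3$ and $2/3$ are optimal for every $M\ge3$, even with exact scalars and noiseless signs.
- We prove a lower bound of order $1/\ln T$ for non-convex local losses. If only the global loss is bounded below, convergence to a stationary point cannot be guaranteed at all.

Section II gives the model, and Section III presents the algorithm. Section IV states the upper and lower bounds, and Section V concludes. The proofs are in the appendix.

## II. Federated Learning with the SBFL Uplink

Device $k\in[K]$ holds a loss $f_k:\mathbb R^M\to\mathbb R$. The global loss is $F=\sum_k\alpha_kf_k$, with known nonnegative weights summing to one, and $F^\star=\inf F$. We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ and the notation $O(\cdot)$ involve only universal constants, while $\tilde O(\cdot)$ also hides logarithmic factors.

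**Uplink message:** On receiving a model $w$, a device with loss $f$ computes its full-batch gradient $g=\nabla f(w)$. As in [1, Sec. IV-A], it forms
$$
\mu=\frac{\mathbf 1^\top g}{M},\qquad \nu=\frac{|g-\mu\mathbf 1|}{\sqrt M},\qquad \tilde g=\mathsf{sign}(g-\mu\mathbf 1). \tag{1}
$$
The signs pass through a noisy fading channel. The scalars are quantized and delivered reliably. They satisfy
$$
V(w):=\tfrac12|\nabla f(w)|^2=\tfrac M2(\mu^2+\nu^2). \tag{2}
$$

**Server rule:** In each of $T$ rounds, a server rule broadcasts one point, chosen from its past observations and its own randomness. It then outputs a model $\hat w$. SBFL is one such rule. Our upper bounds use only the quantized scalars. Our lower bounds give the server the exact message (1), so they cover every channel and every quantizer of the scalars.

The upper bounds use the following assumptions, with known $L>0$ and $\kappa\ge1$.

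**Assumption 1:** Each $f_k$ is $C^2$. There is an orthogonal projector $\Pi_k$, not necessarily known, such that $\nabla f_k$ takes values in its range and
$$
(L/\kappa)\,\Pi_k\preceq\nabla^2f_k\preceq L\,\Pi_k .
$$

**Assumption 2:** For all $w$, we have $|\nabla F(w)|^2\ge(2L/\kappa)(F(w)-F^\star)$.

Both hold for $C^2$ local losses that are $L$-smooth and $(L/\kappa)$-strongly convex. The projectors also admit least-squares losses with fewer samples than parameters, as in the regression experiment of [1].

## III. Gradient Recovery from the Prior Parameters

### A. Algorithm

Fix a loss $f$ satisfying Assumption 1, a point $w$, a positive bound $a\ge|\nabla f(w)|$, and an accuracy $\varepsilon\in(0,1/2]$.

**Normalization:** We replace $f$ by $x\mapsto(L/a^2)f(w+ax/L)$, which divides the values (2) by $a^2$. We may thus assume that $L=1$, $w=0$, and $|\nabla f(0)|\le1$.

**Action of a path:** Let $\varphi(x)=\mathbb E f(x+\delta b)$, where $b$ is uniform in the unit ball, and let $H=\nabla^2\varphi$. For a velocity $v\in L^2([0,\tau];\mathbb R^M)$, with norm $\|v\|$, define
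$$
x(s)=\int_0^sv,\qquad r(s)=v(s)+\nabla\varphi(x(s)).
$$
The residual $r$ vanishes exactly when $x$ is the gradient flow of $\varphi$. Expanding the square gives the energy-dissipation identity [15]
$$
\Phi(v):=\frac12\int_0^\tau\big(|v|^2+|\nabla\varphi(x)|^2\big)\,ds=\varphi(0)-\varphi(x(\tau))+\frac12\|r\|^2. \tag{3}
$$
The integral involves $\varphi$ only through its gradient norm, yet decreasing it drives the path toward the gradient flow. The $L^2$ gradient of $\Phi$ is
$$
G=v+p,\qquad p(s)=\int_s^\tau H(x(s'))\nabla\varphi(x(s'))\,ds'. \tag{4}
$$

**Probing:** The server estimates $p$ by combining spherical finite differences [16] with stratified sampling [17]. It draws a uniformly random orthonormal basis $u_1,\dots,u_M$. It splits $[0,\tau]$ into $N=\lceil\tau\delta^{-4/3}\rceil$ equal cells and independently draws a uniform time $s_i$ from each. Using $(M+1)N$ rounds, it computes the *probe*
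$$
\tilde p(s)=\frac\tau N\sum_{m=1}^Mu_m\sum_{i:\,s_i>s}D_{u_m}(s_i),\qquad D_u(s)=\frac{V(x(s)+\delta u)-V(x(s))}{\delta}. \tag{5}
$$

**Parameters:** Set
$$
\tau=3\kappa\ln\frac{120}{\varepsilon},\qquad \delta_j=\frac{2^{-j}}{\tau},\qquad \sigma_j=3\tau^{3/2}\delta_j,\qquad \eta=\frac1{300\sqrt{M\kappa}\,\tau^3}.
$$
Let $J$ be the first index with $\sigma_J\le\varepsilon/10$. Put $I=\lceil222\kappa/\eta\rceil+1$ and $R=\lceil C_1M\kappa\tau^2I(J+1)\rceil$, where $C_1$ is a sufficiently large universal constant.

> **Algorithm 1: Gradient recovery**
>
> 1. Initialize $v=0$.
> 2. For each stage $j=0,\dots,J$, repeat at most $I$ times:
>    - Let $\hat p$ be the average of $R$ independent probes (5) with $\delta=\delta_j$.
>    - If $\|v+\hat p\|\le2\sigma_j$, end the stage. Otherwise set $v\leftarrow v-\eta(v+\hat p)$.
> 3. Return $\hat g=a\,\hat p(0)$.

All velocities are step functions, so the algorithm manipulates only finite arrays.

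### B. Special Case and Limitations

**Least squares:** Let $\nabla f(w)=Aw-z$, where $A\succeq0$ and $z$ lies in the range of $A$. Then $V$ is a quadratic polynomial, and $\binom{M+2}{2}$ exact values determine $A^2$ and $Az$. The positive semidefinite square root gives $A$, and hence $z$. Algorithm 1 replaces this square root for general losses.

**Limitations:** The algorithm is meant to establish what the uplink permits, and we do not propose it for deployment. Its powers of $M$ and $\kappa$ are large and have not been optimized. It also requires full-batch gradients and the freedom to broadcast probe points.

## IV. Performance Analysis

### A. Recovery Bounds

In the next two propositions, $(\delta,\sigma)=(\delta_j,\sigma_j)$ for some $0\le j\le J$. Define the excess action $E(v)=\Phi(v)-\varphi(0)+\min\varphi$.

**Proposition 1:** For all $v,d\in L^2([0,\tau];\mathbb R^M)$,
$$
\tfrac18\|r\|^2-\kappa\sigma^2\le E(v)\le\tfrac12\|r\|^2, \tag{6}
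$$
$$
\|r\|\le\sqrt\kappa\,(3\|G\|+\sigma),\qquad |p(0)-\nabla\varphi(0)|\le2\|G\|+2\sigma, \tag{7}
$$
$$
\Phi(v+d)\le\Phi(v)+\langle G,d\rangle+\tfrac12\Big(4\tau^2+\sqrt M\,\tau^{3/2}\|r\|/\delta\Big)\|d\|^2. \tag{8}
$$

*Proof:* See Appendix A. ∎

Although $\Phi$ need not be convex, (6) and (7) show that every nearly stationary path is nearly optimal and reveals the gradient.

**Proposition 2:** If $\|r\|\le43\sqrt\kappa\,\sigma$, then for every $s\in[0,\tau]$,
$$
|\mathbb E\tilde p(s)-p(s)|\le\tau\delta,\qquad \mathbb E|\tilde p(s)-\mathbb E\tilde p(s)|^2\le CM\kappa\tau^4\delta^2 .
$$
Moreover, $|\nabla f|\le C\sqrt\kappa\,\tau$ at every probed point.

*Proof:* See Appendix B. ∎

The variance is of order $\delta^2$ even though no modulus of continuity is assumed for $\nabla^2f$. The reason is that one basis is used along the whole path, which makes each $D_u$ nearly an exact time derivative.

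**Theorem 1:** Under Assumption 1, Algorithm 1 uses at most
$$
CM^3\kappa^{15}\,\varepsilon^{-4/3}\ln^{12}(2\kappa/\varepsilon)
$$
rounds, and $|\hat g-\nabla f(w)|\le\varepsilon a$ with probability at least $3/4$. The same holds when $\mu$ and $\nu$ pass through a uniform quantizer with $O(\ln(M\kappa/\varepsilon))$ bits that depends only on $M,\kappa,\varepsilon,a$.

*Proof:* See Appendix C. ∎

### B. Convergence Analysis

Let the initial model be $0$, and let $\Delta$ be a known bound on $f_k(0)-\inf f_k$ for all $k$.

**Theorem 2:** Suppose that Assumptions 1 and 2 hold, and let $\varepsilon,\beta\in(0,1/2]$. There is a server rule that uses
$$
T=\tilde O\big(KM^3\kappa^{18}\,\varepsilon^{-2/3}\ln(1/\beta)\big)
$$
rounds and attains $F(\hat w)-F^\star\le\varepsilon\Delta$ with probability at least $1-\beta$. It reads only $\mu$ and $\nu$, through one fixed uniform quantizer with $O(\ln(M\kappa/\varepsilon))$ bits.

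*Proof:* See Appendix D. ∎

The bound has no error floor from data heterogeneity, and it is unaffected by noise on the sign bits.

### C. Converse Results

For $M\le2$, the exact message (1) determines the gradient. In every higher dimension, the exponent of Theorem 2 is optimal.

**Theorem 3:** Let $M\ge3$, $K=2$, and $\alpha_1=\alpha_2=1/2$. Consider all $C^\infty$ losses whose Hessian eigenvalues lie in $[1/2,2]$ and which satisfy $f_k(0)-\inf f_k\le8$. There is $\varepsilon_0(M)>0$ such that the following holds for $\varepsilon\le\varepsilon_0(M)$. Any server rule attaining $F(\hat w)-F^\star\le\varepsilon$ with probability at least $2/3$ on every such instance needs
$$
T\ge c\,\varepsilon^{-2/3}.
$$
Likewise, estimating $\nabla f_1$ to error $\varepsilon$ at a prescribed point of norm $2$ needs $c\,\varepsilon^{-4/3}$ rounds in the worst case.

*Proof:* See Appendix E. ∎

These instances satisfy Assumptions 1 and 2 with $L=2$ and $\kappa=4$. Theorems 2 and 3 therefore give the following.

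**Corollary 1:** On the class of Theorem 3, with $M$ fixed, the smallest excess loss that can be guaranteed with probability $2/3$ after $T$ rounds is of order $T^{-3/2}$, up to powers of $\ln T$. This holds whether the signs are received perfectly or discarded.

The rate $T^{-3/2}$ is Bakhvalov's optimal rate for randomized integration of a Lipschitz function of one variable [18]. Our proof embeds his random-bump construction along a gradient flow line. An exact solution of the eikonal equation then keeps the accumulated integral out of every individual message.

**Theorem 4:** Let $M\ge3$, $K=2$, and $\alpha_1=\alpha_2=1/2$.

(a) For all $L,\Delta>0$, $T\ge2$, and every $T$-round server rule, there are $C^\infty$ losses with $L$-Lipschitz gradients and $f_k(0)-\inf f_k\le\Delta$ such that $F$ is $cL$-strongly convex and
$$
\mathbb E|\nabla F(\hat w)|^2\ge\frac{cL\Delta}{\ln T}.
$$

(b) There are two instances that produce identical messages at every $w$ and have the following properties. Their local losses are $C^\infty$ with bounded gradients and Hessians. Their global losses $F^\pm$ are bounded below and satisfy $\inf_w\big(|\nabla F^+(w)|^2+|\nabla F^-(w)|^2\big)>0$.

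*Proof:* See Appendix F. ∎

Part (a) shows that the curvature condition in Assumption 1 cannot be moved from the local losses to the global loss.

Part (b) clarifies the scope of the $O(\ln T/\sqrt T)$ bound in [1, Theorem 2]. Its proof takes the aggregation error to be orthogonal to the true gradient in conditional expectation. By part (b), no such bound follows from smoothness, boundedness of the $\nu_k$, and a lower bound on $F$ alone, for SBFL or for any other server rule.

## V. Conclusion

The two scalars that SBFL sends to parameterize a prior suffice to reconstruct strongly convex local losses. They support the rate $T^{-3/2}$ up to logarithms, and the sign bits cannot improve this exponent. For non-convex local losses, the complete message supports no polynomial rate.

The optimal dependence on $M$, $\kappa$, and $K$ remains open, and the signs may help there. We also leave open the case of convex losses without a curvature bound, and whether the rate $1/\ln T$ in Theorem 4(a) is attainable.

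## Appendix

### A. Proof for Proposition 1

We first record some consequences of the definitions. We have $\tau\ge\max\{\kappa,16\}$ and $\sigma\ge\sigma_J>\varepsilon/20$. Hence
$$
e^{-\tau/\kappa}\le e^{-2\tau/(3\kappa)}=(\varepsilon/120)^2\le\min\{\sigma^2/36,\ 1/4\}. \tag{9}
$$
Averaging preserves Assumption 1, so $|\nabla\varphi|^2\ge(2/\kappa)(\varphi-\min\varphi)$. Write $\varphi_\delta$ to display the smoothing radius, with $\varphi_0=f$. Since $\nabla f$ is $1$-Lipschitz,
$$
|\nabla\varphi_\delta-\nabla\varphi_{\delta'}|\le|\delta-\delta'|,\qquad |\nabla\varphi(0)|\le2,\qquad \varphi(0)-\min\varphi\le2\kappa. \tag{10}
$$
The fraction of a ball of radius $\delta$ lying outside its translate by $z$ is at most $\sqrt M|z|/\delta$. This is because the ratio of the unit-ball volumes in dimensions $M-1$ and $M$ is at most $\sqrt M$. The eigenvalues of $\nabla^2f$ lie in $[0,1]$, so $H$ is $(\sqrt M/\delta)$-Lipschitz in operator norm.

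*Proof of (6).* Put $e(s)=\varphi(x(s))-\min\varphi\ge0$. By (3), $E=\frac12\|r\|^2-e(\tau)$, which gives the upper bound. Young's inequality gives
$$
e'=\langle\nabla\varphi,r\rangle-|\nabla\varphi|^2\le-\tfrac13|\nabla\varphi|^2+\tfrac38|r|^2\le-\tfrac2{3\kappa}e+\tfrac38|r|^2 .
$$
By (9) and (10), $e(\tau)\le\kappa\sigma^2+\frac38\|r\|^2$. The lower bound follows.

*Proof of (7).* The functions $z_\pm=\nabla\varphi(x)\pm p$ take values in the range of the projector in Assumption 1. By (4),
$$
z_+'=H(G-z_+),\qquad z_-'=H(G+z_-),\qquad z_+(\tau)=z_-(\tau).
$$
For $G=0$, these differential equations appear in [7, Proposition 2.9]. Using $2|z^\top HG|\le z^\top Hz+G^\top HG$, we obtain
$$
(|z_+|^2)'\le|G|^2-|z_+|^2/\kappa,\qquad (|z_-|^2)'\ge|z_-|^2/\kappa-|G|^2 .
$$
Integrating both inequalities and matching them at $\tau$ yields
$$
|z_-(0)|^2+\|z_-\|^2/\kappa\le2\|G\|^2+e^{-\tau/\kappa}|z_+(0)|^2 .
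$$
Since $z_+(0)=2\nabla\varphi(0)-z_-(0)$, we have $|z_+(0)|^2\le32+2|z_-(0)|^2$. By (9),
$$
\tfrac12|z_-(0)|^2+\|z_-\|^2/\kappa\le2\|G\|^2+\sigma^2 .
$$
Both claims follow, because $r=G+z_-$ and $z_-(0)=\nabla\varphi(0)-p(0)$.

*Proof of (8).* Let $X(s)=\int_0^sd$, so that $|X(s)|\le\sqrt\tau\|d\|$. When $v$ is replaced by $v+d$, the residual changes by
$$
d+\nabla\varphi(x+X)-\nabla\varphi(x).
$$
This function has norm at most $2\tau\|d\|$. It differs from $d+H(x)X$ by a function of norm at most $\sqrt M\tau^{3/2}\|d\|^2/(2\delta)$. Now expand the squared residual in (3), and bound the concave term $-\varphi(x(\tau))$ by its linearization. The terms linear in $d$ form the derivative $\langle G,d\rangle$, and the remaining terms give (8). ∎

### B. Proof for Proposition 2

*Bias.* Conditioned on the basis, the mean of $\tilde p(s)$ is
$$
\bar p(s)=\sum_mu_m\int_s^\tau D_{u_m}.
$$
Let $V_\delta(x)=\mathbb EV(x+\delta b)$. For $u$ uniform on the unit sphere, the divergence theorem gives $\nabla V_\delta(x)=(M/\delta)\,\mathbb E[(V(x+\delta u)-V(x))u]$; see [16]. Hence $\mathbb E\tilde p(s)=\int_s^\tau\nabla V_\delta(x(s'))\,ds'$. Moreover,
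$$
\nabla V_\delta(x)-H(x)\nabla\varphi(x)=\mathbb E\big[\nabla^2f(x+\delta b)\big(\nabla f(x+\delta b)-\nabla\varphi(x)\big)\big].
$$
The random vector $\nabla f(x+\delta b)$ has mean $\nabla\varphi(x)$ and lies within $\delta$ of $\nabla f(x)$. Its total variance is therefore at most $\delta^2$. The right side thus has norm at most $\delta$, which proves the bias bound.

*Variance due to the basis.* Fix a unit vector $u$. Let $z=(\nabla f(x+\delta u)-\nabla f(x))/\delta$, so that $|z|\le1$. Along the path, (10) gives
$$
D_u=\langle z,\nabla f(x)\rangle+\tfrac\delta2|z|^2=-\langle z,v\rangle+\langle z,r\rangle+O(\delta).
$$
The term $\langle z,v\rangle$ is the time derivative of $(f(x+\delta u)-f(x))/\delta$. This quotient is within $\delta/2$ of $\langle u,\nabla f(x)\rangle$. Therefore
$$
\Big|\int_s^\tau D_u-\big\langle u,\nabla f(x(s))-\nabla f(x(\tau))\big\rangle\Big|\le\sqrt\tau\|r\|+C\tau\delta\le C\sqrt\kappa\,\tau^2\delta .
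$$
For every basis, $\bar p(s)$ is thus within $C\sqrt{M\kappa}\,\tau^2\delta$ of the fixed vector $\nabla f(x(s))-\nabla f(x(\tau))$. Its variance is at most $CM\kappa\tau^4\delta^2$.

*Variance due to the sampling times.* By (3), (10), and $\delta\le1/\tau$,
$$
\|v\|^2\le2\Phi(v)\le4\kappa+\|r\|^2\le C\kappa\tau .
$$
Hence $|x(s)|\le C\sqrt\kappa\,\tau$. Within distance $\delta$ of the path, it follows that $|\nabla V|\le|\nabla f|\le\Gamma:=C\sqrt\kappa\,\tau$. This proves the last claim of the proposition. It also gives $|D_u|\le\Gamma$ and $|D_u'|\le2\Gamma|v|/\delta$.

Let $h=\tau/N\le\delta^{4/3}$, and condition on the basis. In the variance of $\langle u_m,\tilde p(s)\rangle$, the cell containing $s$ contributes at most $h^2\Gamma^2$. Each later cell contributes at most $h^2$ times the squared oscillation of $D_{u_m}$ on it, which is at most $h^3\int_{\rm cell}|D_{u_m}'|^2$. By independence, the total is at most
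$$
h^2\Gamma^2+4h^3\Gamma^2\|v\|^2/\delta^2\le C\kappa^2\tau^3\delta^2\le C\kappa\tau^4\delta^2 .
$$
Summing over $m$ and applying the law of total variance completes the proof. ∎

### C. Proof for Theorem 1

We allow every normalized value of $V$ to carry an arbitrary error of at most $\xi=\delta_J^2/(2\sqrt M)$. Such errors change $\hat p(s)$ by at most $2\sqrt M\tau\xi/\delta\le\tau\delta$.

Call an estimate *accurate* if
$$
\|\hat p-p\|\le\sigma\qquad\text{and}\qquad|\hat p(0)-p(0)|\le3\tau\delta .
$$
Suppose that $\|r\|\le43\sqrt\kappa\,\sigma$. The bias and the evaluation errors each use at most one third of these allowances. By Proposition 2 and Chebyshev's inequality, the random fluctuation exceeds the remaining third with probability at most
$$
CM\kappa\tau^2/R\le\frac1{4I(J+1)}. \tag{11}
$$

We claim that, as long as all previous estimates are accurate, the following statements hold.

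1. Each stage starts with $\|r\|\le21\sqrt\kappa\,\sigma$.
2. Throughout the stage, $\|r\|\le43\sqrt\kappa\,\sigma$.
3. The stage ends through its stopping test, with $\|G\|\le3\sigma$.

The first statement holds initially, since $v=0$ gives $\|r\|\le2\sqrt\tau\le\sigma_0$. Assume that it holds for the current stage. By (6), the stage starts with $E\le221\kappa\sigma^2$. Again by (6), the second statement holds as long as $E$ has not increased.

Under the second statement, the parenthesized factor in (8) is at most $4\tau^2+129\sqrt{M\kappa}\,\tau^3\le1/(2\eta)$. Let $\hat G=v+\hat p$. If an update is made, then $\|\hat G\|>2\sigma$, so $\langle G,\hat G\rangle\ge\frac12\|\hat G\|^2$. Thus (8) gives
$$
E(v-\eta\hat G)\le E(v)-\tfrac\eta4\|\hat G\|^2\le E(v)-\eta\sigma^2 .
$$
So $E$ decreases, and the second statement persists. Since $E\ge-\kappa\sigma^2$, there are at most $222\kappa/\eta$ updates. The stopping test is therefore met within $I$ estimates, and then $\|G\|\le3\sigma$.

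At that point (7) gives $\|r\|\le10\sqrt\kappa\,\sigma_j$. By (10), halving the radius changes $r$ by at most $\sqrt\tau\,\delta_{j+1}\le\sigma_{j+1}$ in norm. This proves the first statement for the next stage, and hence the claim.

By (11), applied to the first inaccurate estimate, all estimates are accurate with probability at least $3/4$. On this event, (7) and (10) give
$$
|\hat p(0)-\nabla f(0)|\le3\tau\delta_J+8\sigma_J+\delta_J\le10\sigma_J\le\varepsilon .
$$

Since $\delta_J>\varepsilon/(60\tau^{3/2})$, the number of rounds is at most
$$
CIRM\tau\delta_J^{-4/3}\le CM^3\kappa^4\tau^{11}(J+1)\,\varepsilon^{-4/3}.
$$
Both $\tau/\kappa$ and $J+1$ are $O(\ln(2\kappa/\varepsilon))$, which gives the stated bound.

Finally, under the second statement, the normalized values of $\sqrt M\mu$ and $\sqrt M\nu$ lie in $[-\Gamma,\Gamma]$, with $\Gamma$ as in Appendix B. Quantizing this interval with step $\xi/(3\Gamma)$ changes (2) by at most $\xi$. This takes $O(\ln(\Gamma^2/\xi))=O(\ln(M\kappa/\varepsilon))$ bits. ∎

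### D. Proof for Theorem 2

Set
$$
\zeta=\sqrt{\varepsilon L\Delta/\kappa},\qquad n=\lceil\kappa\ln(2/\varepsilon)\rceil,\qquad a=5n\sqrt{L\Delta}.
$$
Starting from $w_0=0$, the server takes $n$ steps $w_{i+1}=w_i-\hat g_i/L$. Suppose that $|\hat g_i-\nabla F(w_i)|\le\zeta$ at every step so far. Smoothness gives
$$
F(w_{i+1})\le F(w_i)-\frac{|\nabla F(w_i)|^2}{2L}+\frac{\zeta^2}{2L}.
$$
Since $F(0)-F^\star\le\Delta$, Assumption 2 yields $F(w_i)-F^\star\le e^{-i/\kappa}\Delta+\varepsilon\Delta/2$. This is at most $\varepsilon\Delta$ for $i=n$, and at most $2\Delta$ for every $i$. Consequently $|\hat g_i|\le3\sqrt{L\Delta}$, and
$$
|\nabla f_k(w_i)|\le\sqrt{2L\Delta}+3n\sqrt{L\Delta}\le a .
$$

To form $\hat g_i$, the server runs Algorithm 1 for each device with bound $a$ and relative accuracy $\zeta/(3a)$. It amplifies the success probability by the standard majority method [19]. It makes $O(\ln(Kn/\beta))$ independent runs and selects an output within $2\zeta/3$ of more than half of the outputs.

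By Hoeffding's inequality, more than half of the runs have error at most $\zeta/3$, except with probability $\beta/(Kn)$. The selected output then exists and has error at most $\zeta$. The server takes $\hat g_i$ to be the weighted average of the selected outputs, and a union bound gives success probability at least $1-\beta$.

Since $(3a/\zeta)^{4/3}=\tilde O(\kappa^2\varepsilon^{-2/3})$, Theorem 1 gives the round count. All runs have the same parameters, so they use the same quantizer. ∎

### E. Proof for Theorem 3

**Reduction to a half-plane.** Fix a unit vector $e\perp\mathbf 1$ with no zero entry, and let $\vartheta=\min_m|e_m|$. Write the projection of $w$ onto $\mathbf 1^\perp$ as
$$
\bar w=xe+\rho e',\qquad \rho\ge0,
$$
where $e'$ is a unit vector orthogonal to $e$ and $\mathbf 1$.

A smooth function $P(x,\rho)$ that vanishes near the axis $\rho=0$ defines a smooth function of $w$. Its gradient is $P_xe+P_\rho e'\in\mathbf 1^\perp$. Its Hessian eigenvalues are those of the planar Hessian, $0$, and possibly $P_\rho/\rho$. Since $|P_\rho/\rho|\le\sup|P_{\rho\rho}|$, uniform bounds on the planar Hessian carry over. We also use that
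$$
\mathsf{sign}(t_1e+t_2e')=\mathsf{sign}(e)\qquad\text{whenever }|t_2|<\vartheta t_1 . \tag{12}
$$

**Hidden bits.** In this subsection, $(r,\theta)$ denote polar coordinates of $(x,\rho)$. Let $n$ be large, and put $\delta=n^{-3/4}$ and $y=\theta/\delta$. Let $\gamma>0$ be a small universal constant. The constants in $O(\cdot)$ do not depend on $\gamma$.

Fix $b\in C_c^\infty((0,1))$ with $b'(1/2)=1$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. For $\omega\in\{\pm1\}^n$, with partial sums $S_i$, define
$$
A(r)=\frac\gamma{\sqrt n}\sum_{i=1}^n\omega_i\,\chi\big(n(r-1)-i+1\big),\qquad m(r,y)=r+\delta^2A'(r)b(y).
$$
At each point, $m$ depends on at most one bit, whose index is determined by $r$.

Call $\omega$ *typical* if $\max_i|S_i|\le10\sqrt n$ and $|S_n|\ge\sqrt n/10$. By Kolmogorov's inequality and the central limit theorem, a uniform $\omega$ is typical with probability at least $0.9$ for large $n$. For typical $\omega$,
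$$
|A|\le10\gamma,\qquad A'=O(\gamma\sqrt n),\qquad A''=O(\gamma/\delta^2),\qquad A(2)=\gamma S_n/\sqrt n .
$$

**An exact eikonal solution.** For typical $\omega$, we construct $P=\delta^2\big(A(r)b(y)+Z(r,y)\big)$ such that
$$
|\bar w+\nabla P|^2=(r+P_r)^2+P_\theta^2/r^2=m^2. \tag{13}
$$
It suffices to solve $Z_r+\mathcal H(r,y,Z_y)=0$ for $r\ge1$, with $Z(1,\cdot)=0$, where
$$
\mathcal H(r,y,p)=\frac{m-\sqrt{m^2-\delta^2q^2/r^2}}{\delta^2}=\frac{q^2}{r^3}\,\Lambda\Big(\frac mr,\frac{\delta q}{r^2}\Big),\qquad q=A(r)b'(y)+p .
$$
Here $\Lambda(t_1,t_2)=1/\big(t_1+\sqrt{t_1^2-t_2^2}\big)$ is smooth near $(1,0)$.

For $r\ge1$ and $|p|\le\gamma$, the quantities $q$ and $m-r$ are $O(\gamma)$, as are their first two $y$-derivatives. Also, $m_r=O(1)$ and $q_r=O(\gamma\sqrt n)$. Hence
$$
\mathcal H,\mathcal H_y,\mathcal H_{yy}=O(\gamma^2r^{-3}),\quad \mathcal H_p,\mathcal H_{yp}=O(\gamma r^{-3}),\quad \mathcal H_{pp}=O(r^{-3}),\quad \mathcal H_r=O(\gamma^2\sqrt n). \tag{14}
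$$

Consider the characteristic system $Y'=\mathcal H_p$, $p'=-\mathcal H_y$, starting at $r=1$ from $(y_0,0)$. By (14), $p=O(\gamma^2)$. For small $\gamma$, the solution therefore stays in $|p|<\gamma$ and exists for all $r\ge1$.

The vector $(\partial Y/\partial y_0,\ \gamma^{-1}\partial p/\partial y_0)$ starts at $(1,0)$. By (14), it solves a linear system with coefficients $O(\gamma r^{-3})$. Gronwall's inequality gives
$$
\partial Y/\partial y_0=1+O(\gamma),\qquad \partial p/\partial y_0=O(\gamma^2).
$$
Thus $y_0\mapsto Y(r)$ is a diffeomorphism of $\mathbb R$ for every $r$. By the method of characteristics [20, Ch. 3], the formula $Z(r,Y(r))=\int_1^r(p\mathcal H_p-\mathcal H)$ then defines a smooth solution with $Z_y=p$.

In particular, $Z_y,Z_{yy}=O(\gamma^2)$. The equation and its first derivatives give $Z_r,Z_{ry}=O(\gamma^2)$ and $Z_{rr}=O(\gamma^2\sqrt n)$.

The functions $\mathcal H,\mathcal H_y,\mathcal H_p$ vanish when $q=0$. The characteristics are therefore at rest, and $Z=0$, when $r$ is close to $1$ or $y\notin\operatorname{supp}b$. So $P$ extends smoothly by zero and vanishes near the axis.

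Since $\delta\sqrt n\le1$, the bounds above give $P_r,P_\theta=O(\gamma\delta)$ and $P_{rr},P_{r\theta},P_{\theta\theta}=O(\gamma)$. As $r\ge1$ on the support of $P$,
$$
\nabla P=O(\gamma\delta),\qquad \nabla^2P=O(\gamma),\qquad P_\theta\big|_{r=2,\,y=1/2}=\delta\big(A(2)+O(\gamma^2)\big). \tag{15}
$$

**The instance.** Fix $w^\circ\in\mathbf 1^\perp$ with $r=2$ and $y=1/2$, which is possible because $M\ge3$. Set
$$
f_1(w)=\tfrac12|w|^2+P(w),\qquad f_2(w)=\tfrac12|w-2w^\circ|^2 .
$$
For small $\gamma$, these losses belong to the stated class. The second does not depend on $\omega$.

On the support of $P$, both $\bar w$ and $\bar w+\nabla P$ have $e$-component at least $r/2$ and $e'$-component at most $2r\delta$ in absolute value. If $4\delta<\vartheta$, then (12) and (13) show that the message of the first device is, at every $w$,
$$
\mu=\mathbf 1^\top w/M,\qquad \nu=m/\sqrt M,\qquad \tilde g=\mathsf{sign}(\bar w). \tag{16}
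$$
Each round therefore reveals at most one bit of $\omega$.

The minimizer of $F$ satisfies $w^\star-w^\circ=-\frac12\nabla P(w^\star)$. By (15), this equals $-\frac12\nabla P(w^\circ)+O(\gamma^2\delta)$. If $e_\theta$ is the angular unit vector at $w^\circ$, then
$$
\langle w^\star-w^\circ,e_\theta\rangle=-\tfrac\delta4\big(A(2)+O(\gamma^2)\big).
$$
Since $|A(2)|\ge\gamma/10$, for small $\gamma$ this number has the sign of $-S_n$ and magnitude at least $\gamma\delta/50$.

An $\varepsilon$-optimal model lies within $2\sqrt\varepsilon$ of $w^\star$. Choose the largest $n$ with $2\sqrt\varepsilon<\gamma\delta/50$. Then $n\ge c\,\varepsilon^{-2/3}$, and an $\varepsilon$-optimal model determines the sign of $S_n$. All requirements that $n$ be large hold for $\varepsilon\le\varepsilon_0(M)$.

**Counting rounds.** Draw $\omega$ uniformly and run the server on the messages (16), which are defined for every $\omega$. This gives a guess $\hat s\in\{\pm1\}$. With probability at least $0.9\cdot\frac23=0.6$, the vector $\omega$ is typical and $\hat sS_n>0$.

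Let $S'$ be the sum of the distinct bits read. It is a martingale sum with at most $T$ terms, so $\mathbb E S'^2\le T$. Given the bits read and the server's randomness, $S_n-S'$ is symmetric. Hence $\Pr[\hat s(S_n-S')>0]\le1/2$.

If $\omega$ is typical, the guess is correct, and $|S'|<\sqrt n/10$, then $\hat s(S_n-S')>0$. Chebyshev's inequality now gives
$$
0.6\le\tfrac12+100\,T/n,
$$
so $T\ge n/1000$.

For gradient estimation, (15) shows that $\langle\nabla f_1(w^\circ),e_\theta\rangle$ has the sign of $S_n$ and magnitude at least $\gamma\delta/25$. The same argument applies with the largest $n$ satisfying $\varepsilon<\gamma\delta/25$, for which $n\ge c\,\varepsilon^{-4/3}$. ∎

### F. Proof for Theorem 4

We first take $M=3$. We use the half-plane and the step function $\chi$ of Appendix E, with $e=(1,1,-2)/\sqrt6$.

**Orthogonal coordinates.** Fix $\psi_0\in(0,\pi/4)$ with $\tan(2\psi_0)<\vartheta$. Define elliptic coordinates by
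$$
x+\mathrm i\rho=\sinh(\lambda+\mathrm i\psi),\qquad \lambda\in\mathbb R,\quad 0<\psi<\psi_0 .
$$
The map is conformal, so $\nabla\lambda\perp\nabla\psi$. Both gradients have norm $1/|\cosh(\lambda+\mathrm i\psi)|=O(1/\cosh\lambda)$. The planar second derivatives of $\lambda$ and $\psi$ are $O(1/\cosh^2\lambda)$. The vector $\nabla\lambda$ points along $(\cosh\lambda\cos\psi,\ \sinh\lambda\sin\psi)$, so its angle with $e$ is at most $\psi_0$.

Choose $b\in C_c^\infty((0,\psi_0))$ with $b'(\psi_0/2)=1$. Choose $b_1\in C_c^\infty((0,\psi_0))$ with values in $[0,1]$ that equals $1$ near $\operatorname{supp}b$. Functions containing a factor $b(\psi)$ or $b_1(\psi)$ are extended by zero. Let $w^\circ\in\mathbf 1^\perp$ have coordinates $(\lambda,\psi)=(0,\psi_0/2)$.

For a small universal $\gamma>0$, the two vectors
$$
\nabla\lambda\pm\gamma b'(\psi)\nabla\psi \tag{17}
$$
lie in $\mathbf 1^\perp$, have equal norms, and make an angle less than $2\psi_0$ with $e$. By (12), they produce the same message.

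**Part (b).** Set
$$
u=b_1(\psi)\lambda,\qquad Q=\sqrt{1+|w-w^\circ|^2},\qquad f_1^\pm=u\pm\gamma b(\psi),\qquad f_2=Q-u .
$$
All these functions have bounded gradients and Hessians. Wherever $\nabla f_1^+$ and $\nabla f_1^-$ differ, they are the vectors (17). The messages therefore agree everywhere.

The global losses $F^\pm=\frac12(Q\pm\gamma b(\psi))$ are bounded below, and
$$
|\nabla F^+|^2+|\nabla F^-|^2=\tfrac12\big(|\nabla Q|^2+\gamma^2|\nabla[b(\psi)]|^2\big).
$$
The second term is bounded away from zero in a neighborhood of $w^\circ$. The first is bounded away from zero outside that neighborhood.

**Part (a).** Let $n=4T$ and $S=1+\ln n$. Define $U$ by $U(0)=0$ and $U'(\lambda)=\chi(\lambda+S+1)$. Then $U(\lambda)=\lambda$ for $\lambda\ge-S$, and everywhere $U\ge-S-1$ and $|U(\lambda)|\le|\lambda|$. Put
$$
A_0=1,\qquad A_i(\lambda)=1-2\chi\big(n(\lambda+S)-i+1\big),\quad i\in[n].
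$$
With $u=b_1(\psi)U(\lambda)$ and $Q=\frac12|w-w^\circ|^2$, instance $i\in\{0,\dots,n\}$ is
$$
f_1^{(i)}=u+\gamma A_i(\lambda)b(\psi),\qquad f_2=Q-u .
$$

For $i\ge1$, the function $A_i$ changes from $1$ to $-1$ within the *shell*
$$
-S+(i-1)/n<\lambda<-S+i/n .
$$
The shells are disjoint, and $\cosh\lambda\ge n/2$ on each of them. Since $A_i'=O(n)$ and $A_i''=O(n^2)$, the gradient and Hessian of $A_i(\lambda)b(\psi)$ are $O(1)$. The same holds for $u$.

It follows that all local losses have $O(1)$-Lipschitz gradients and satisfy $f_k(0)-\inf f_k\le C\ln T$. For small $\gamma$, each global loss $F^{(i)}=\frac12(Q+\gamma A_ib)$ is $\frac14$-strongly convex.

The minimizer of $F^{(i)}$ is $w^\circ-\gamma A_i(0)\nabla\psi(w^\circ)+O(\gamma^2)$. Here $|\nabla\psi(w^\circ)|\ge1$, while $A_0(0)=1$ and $A_i(0)=-1$ for $i\ge1$. The minimizers of $F^{(0)}$ and $F^{(i)}$ are therefore at least $\gamma$ apart. By strong convexity,
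$$
|\nabla F^{(0)}(w)|^2+|\nabla F^{(i)}(w)|^2\ge\gamma^2/32\qquad\text{for all }w. \tag{18}
$$

Outside shell $i$, the gradients of $f_1^{(0)}$ and $f_1^{(i)}$ are either equal or given by (17). Their messages thus agree outside that shell.

Run the server on instance $0$. Some shell $i$ is visited with probability at most $T/n=1/4$. Using the same randomness, the runs on instances $0$ and $i$ then return the same model with probability at least $3/4$. By (18), one of these instances has $\mathbb E|\nabla F(\hat w)|^2\ge3\gamma^2/256$.

Finally, replace each loss $f(w)$ by $t_1f(t_2w)$, where $t_1=\Delta/(C\ln T)$ and $t_1t_2^2=L/C$. This gives the required smoothness, loss gaps, and strong convexity. It multiplies squared gradient norms by $L\Delta/(C^2\ln T)$, which proves (a).

For $M>3$, let $u$ and $f_1$ depend only on the first three coordinates, and define $Q$ on all of $\mathbb R^M$. The first device still has $\mu=0$, and its additional gradient entries vanish in every instance. Both proofs apply unchanged. ∎
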